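# Trustworthy Monte Carlo with Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Kaski, and Koivisto showed that an untrusted prover can estimate the mean of a low-degree arithmetic circuit on random bits so that checking the estimate takes roughly the square root of the work. The theorem assumes a known bound on the critical ratio and a field in which sums of samples do not overflow. We give a short, self-contained proof with the same time bounds. Each sample point is an exclusive-or of a few windows of random strings, so the verifier's check reduces to convolutions and no circuit has to be built for the sample generator. Two lemmas suffice when $\ln\delta^{-1}$ is polylogarithmic in the total work, where $\delta$ is the failure probability. A third, adapted from bounded-storage cryptography, covers every $\delta\le 1/2$, with all random bits charged to the verifier.

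## 1 Introduction

How can one check a Monte Carlo computation without having the time even to list its samples? Harviainen, Kaski, and Koivisto [7] answered this for a random variable $W$ computed from fair bits by an arithmetic circuit of size $s$ and degree $d$, over a field large enough to hold sums of samples. Suppose $\mathbb E[W^2]/\mathbb E[W]^2\le R$. Their main theorem gives a verifiable estimate of $\mathbb E[W]$ with relative error $\epsilon$ and failure probability $\delta$. The prover runs in time $\tilde O(T)$, where $T=Rds\epsilon^{-2}\ln\delta^{-1}$, and the verifier in time $\tilde O(\sqrt T+s+d\log\delta^{-1})$.

Their argument, the only one we know of, rests on Williams's protocol for evaluating a circuit at many points [11]. His verifier reads every point, which is too slow here. They therefore move the sample generator inside the circuit. They take the subset-sum family of pairwise independent bits, arithmetize it as a function of the binary sample index, and split the index into two parts. One part is summed out in a new circuit, and the other is passed to Williams's protocol.

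We avoid these constructions with one observation. All the verifier needs from the sample points is a linear combination of them, and *a linear combination of the windows of a string is a convolution*. It thus suffices to build the samples from windows. A fixed mask added to a sliding window already gives pairwise independence. Since long sample points are now cheap, we can balance the work simply by adding up independent copies of the given circuit. This proves the theorem whenever $\ln\delta^{-1}$ is polylogarithmic in $T$.

For smaller $\delta$, any proof has a further issue to address. Independent repetitions of an estimator on $n$ input bits consume $\Omega(n\log\delta^{-1})$ random bits. If $R,\epsilon,d$ are constant, $s=\Theta(n)$, and $\ln\delta^{-1}=n$, this is $\Omega(n^2)$, whereas the verifier is allowed time $\tilde O(n)$. The main text of [7] does not discuss this point. We did not have access to its supplement, and our comparison is with the main text. We resolve the issue by building the seeds of the repetitions from windows as well, which leaves the protocol unchanged.

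The ingredients have earlier sources. Passing a curve through the points and testing at a random position is Williams's method [11], which he traces to Babai et al. [2]. Sliding windows give a special case of convolution (Toeplitz) hashing [8]. Taking the median of pairwise independent averages with correlated seeds is due to Bellare, Goldreich, and Goldwasser [3]; see also [6]. Adding randomly shifted windows comes from Maurer's randomized cipher [9]. Our Lemma 4 adapts its analysis by Dziembowski and Maurer [4], including the idea of a martingale argument applied to one bit and one string at a time. Our contribution is the convolution shortcut for the verifier and the resulting proof. We use no result of [7] or [11].

Section 2 gives the protocol. Section 3 constructs the samples and proves the theorem, and Section 4 concludes.

We write $[K]=\{1,\dots,K\}$, and $\tilde O(\cdot)$ hides factors polylogarithmic in its argument. A field operation, a random bit, or a random array index costs one step.

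## 2 Proving and verifying with windows

### 2.1 The model

We work in the model of [7].

**Definition 1.** A *verifier* for a problem is an algorithm that delegates a subproblem with a unique correct answer to a *prover*. If the prover answers correctly, the verifier solves the problem. Otherwise it outputs "untrusted" with probability at least $2/3$.

Circuits have sum and product gates of in-degree at most two. The size of a circuit is its number of gates, and its degree is the total degree of the polynomial it computes. Dropping unused variables, we assume that the number of variables is at most the size. The field $\mathbb F$ is finite or a subfield of the reals. We need only standard algebraic algorithms.

**Fact 1** ([5, Chapters 8 and 10], [10]). *Multiplying two polynomials of degree less than $D$, evaluating one at $D$ points, interpolating through $D$ points, and expanding a product of $D$ linear factors each take $\tilde O(D)$ field operations. If $|\mathbb F|<D$, an extension of degree $O(\log D)$ with at least $D$ elements can be constructed in time $\tilde O(D)$.*

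### 2.2 Circuit evaluation on windows

The *window* of length $\nu$ at offset $a$ in a bit string $X$ is
$$X[a,\nu]:=(X_{a+1},\dots,X_{a+\nu}).$$
We write $\alpha\oplus\beta:=\alpha+\beta-2\alpha\beta$. This polynomial is the exclusive-or on bits, and we apply it to strings coordinatewise.

An instance of *window evaluation* consists of a circuit $G$ in $\nu$ variables, of size at most $S$ and degree at most $d\ge1$; bit strings $X^1,\dots,X^w$ of length $H$, not necessarily distinct; and offsets $a(t,u)\in\{0,\dots,H-\nu\}$ for $t\in[K]$ and $u\in[w]$. The task is to compute $G(x^1),\dots,G(x^K)$, where
$$x^t:=X^1[a(t,1),\nu]\oplus\dots\oplus X^w[a(t,w),\nu].$$

**Lemma 2.** *Window evaluation admits a verifier with prover time $\tilde O(w^2KdS+wH)$ and verifier time $\tilde O(w(Kd+S+H))$.*

*Proof.* Put $D:=dwK$ and fix distinct field elements $\xi_1,\dots,\xi_{4D}$, extending the field if necessary. Let $\lambda_{uj}$ be the polynomial of degree less than $K$ with $\lambda_{uj}(\xi_t)=X^u_{a(t,u)+j}$ for all $t\in[K]$. Define
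$$p:=G(y_1,\dots,y_\nu),\qquad y_j:=\lambda_{1j}\oplus\dots\oplus\lambda_{wj}.$$
Then $\deg p<D$, and $p(\xi_t)=G(x^t)$ for $t\in[K]$. The verifier proceeds as follows.

**Algorithm W**

- **W1** Send the instance and $\xi_1,\dots,\xi_D$, and ask for $p(\xi_1),\dots,p(\xi_D)$.
- **W2** Interpolate the $D$ returned values by a polynomial $\tilde p$ of degree less than $D$.
- **W3** Draw $r$ uniformly from $\{\xi_{D+1},\dots,\xi_{4D}\}$. If $\tilde p(r)=p(r)$, output the first $K$ returned values. Otherwise output "untrusted".

A correct answer always passes, and a malformed one is rejected outright. If any value is wrong, then $\tilde p-p$ is nonzero and has fewer than $D$ roots, so the answer passes with probability less than $1/3$.

The prover interpolates the $w\nu$ polynomials $\lambda_{uj}$, evaluates each at the $D$ points, and then evaluates $G$ a total of $D$ times. As $\nu\le S$, this takes time $\tilde O(wSD)$ after reading the instance.

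It remains to show how the verifier computes $p(r)$. Let $Z(\xi):=\prod_{t\in[K]}(\xi-\xi_t)$. By Fact 1, the Lagrange weights $c_t:=Z(r)/\big((r-\xi_t)Z'(\xi_t)\big)$ can all be computed in time $\tilde O(K)$. For each $u$,
$$\lambda_{uj}(r)=\sum_{t=1}^K c_t\,X^u_{a(t,u)+j}
=\text{the coefficient of }\xi^{H+j}\text{ in }\Big(\sum_{t=1}^K c_t\,\xi^{H-a(t,u)}\Big)\Big(\sum_{i=1}^H X^u_i\,\xi^i\Big).$$
Thus $w$ multiplications of polynomials of degree at most $H$ give all the values $\lambda_{uj}(r)$. Then $O(w\nu+S)$ further operations give $p(r)$. Sending the instance and computing $\tilde p(r)$ also fit within the stated bound. □

## 3 Monte Carlo integration with windows

### 3.1 Two windows and pairwise independence

**Lemma 3.** *Let $z$ be a uniformly random bit string of length $2\nu+k$. Then the points*
$$x^i(z):=z[0,\nu]\oplus z[\nu+i,\nu],\qquad i\in[k],$$
*are uniform on $\{0,1\}^\nu$ and pairwise independent.*

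*Proof.* Each $x^i$ is uniform even when all bits of $z$ outside the mask $z[0,\nu]$ are fixed. For $i<i'$, the $j$th bit of $x^i\oplus x^{i'}$ is $z_{\nu+i+j}\oplus z_{\nu+i'+j}$. Its second term appears in no earlier bit, so $x^i\oplus x^{i'}$ is uniform, and it does not involve the mask. Hence the pair $(x^i,x^i\oplus x^{i'})$ is uniform, and so is $(x^i,x^{i'})$. □

### 3.2 More windows and high confidence

The next lemma supplies many seeds $z$ from a few short strings. It is needed only for very small $\delta$ (see Remark 1).

We use the Azuma–Hoeffding inequality [1] in the following form: the average of $B$ martingale differences, each at most $c$ in absolute value, exceeds $c/2$ in absolute value with probability at most $2e^{-B/8}$.

**Lemma 4.** *For positive integers $M$ and $m$, put $\ell:=\lceil\log_2(16M)\rceil$ and $B:=256\ell^2m$. Suppose at most $1/16$ of the strings in $\{0,1\}^M$ are designated bad. Draw independent uniform bit strings $X^1,\dots,X^\ell$ of length $M+B$, and put*
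$$z(\sigma):=X^1[\sigma_1,M]\oplus\dots\oplus X^\ell[\sigma_\ell,M],\qquad \sigma\in[B]^\ell .$$
*With probability at least $1-e^{-m}$, the string $z(\sigma)$ is bad for at most $1/8$ of all $\sigma$.*

*Proof.* Let $f$ be the indicator of the bad strings and $\bar f\le1/16$ its mean. Reveal the bits of a uniform $z$ one at a time. The $j$th bit changes the conditional mean of $f$ by opposite amounts for its two values, so
$$f(z)=\bar f+\sum_{j=1}^M(-1)^{z_j}f_j(z_1,\dots,z_{j-1}),\qquad |f_j|\le1 .$$
Substitute $z=z(\sigma)$. Since $M2^{-\ell}\le1/16$, it suffices that each of the $M$ terms has an average over $\sigma$ of absolute value at most $2^{-\ell}$. We show that averaging over each offset in turn halves the bound.

Fix $j$. For $\tau=(\sigma_{u+1},\dots,\sigma_\ell)$, let $A_u(\tau)$ be the average of the $j$th term over $\sigma_1,\dots,\sigma_u$. Then $|A_0|\le1$, and $A_u(\tau)$ is the average of $A_{u-1}(b,\tau)$ over $b\in[B]$. Say that $(j,u,\tau)$ *fails* if
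$$|A_{u-1}(b,\tau)|\le2^{1-u}\ \text{ for all }b\in[B],\qquad\text{but}\qquad |A_u(\tau)|>2^{-u}.$$
If no triple fails, induction on $u$ gives $|A_\ell|\le2^{-\ell}$ for every $j$, as required.

Fix a triple and condition on all strings other than $X^u$. When $\sigma_u=b$, the bit $X^u_{b+j}$ enters the $j$th term only through the sign $(-1)^{z_j}$, and no later bit of $X^u$ enters at all. Hence
$$A_{u-1}(b,\tau)=(-1)^{X^u_{b+j}}\,V_b,$$
where $V_b$ is determined by $X^u_1,\dots,X^u_{b+j-1}$. Replace $V_b$ by $0$ whenever $|V_b|>2^{1-u}$, which changes nothing when the triple fails. The $B$ terms are now martingale differences bounded by $2^{1-u}$, so the triple fails with probability at most $2e^{-B/8}$.

There are at most $MB^\ell$ triples. Since $2M\le2^\ell$ and $\ell\ln(2B)\le\ell\sqrt B\le B/16$, the probability that some triple fails is at most $(2B)^\ell e^{-B/8}\le e^{-B/16}\le e^{-m}$. □

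### 3.3 The approximation scheme

**Definition 2.** A *verifiable randomized approximation scheme (vras)* for $\mu\ne0$ is a verifier as in Definition 1, except that when the prover answers correctly it need only output a number $Y$ with $\Pr(|Y/\mu-1|>\epsilon)<\delta$.

We take $0<\epsilon\le1$ and $0<\delta\le1/2$; larger tolerances can be replaced by these values. As in [7], field elements stand for numbers, and the field must be large enough that the arithmetic does not overflow. Precisely, a sum of at most $\lceil R/\epsilon^2\rceil$ samples must be readable from the corresponding sum in $\mathbb F$. This is automatic over the reals. For integer-valued $W$ it holds in $\mathbb Z/q\mathbb Z$ for any prime $q>2\lceil R/\epsilon^2\rceil\max|W|$, which is the kind of choice made in [7, Sections 3.3 and 3.4].

**Theorem 5** (Harviainen, Kaski, and Koivisto [7, Theorem 5]). *Let $W=C(x)$, where $x$ is uniform on $\{0,1\}^n$ and $C$ is an arithmetic circuit of size $s$ and degree at most $d\ge 1$, over a field in which sums do not overflow in the above sense. Suppose the critical ratio $\mathbb E[W^2]/\mathbb E[W]^2$ is at most a known bound $R$. Then $\mu:=\mathbb E[W]$ admits a vras with prover time $\tilde O(T)$ and verifier time $\tilde O(\sqrt T+s+d\log\delta^{-1})$, where $T:=Rds\epsilon^{-2}\ln\delta^{-1}$.*

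*Proof.* Put
$$N:=\lceil R/\epsilon^2\rceil,\qquad L:=\min\{N,\lceil\sqrt T/s\rceil\},\qquad k:=\lceil16N/L\rceil\le17N/L,$$
and let $m$ be the least odd integer with $m\ge2\log_2(2/\delta)$. Then $mNds=O(T)$. Let $G$ be the sum of $L$ copies of $C$ on disjoint variables. It has $\nu:=nL$ variables, size at most $S:=2Ls$, and degree at most $d$. Since $L\le N$, its values on bit strings can be read as numbers.

*One estimate.* For a seed $z$ of length $M:=2\nu+k$, define
$$Y(z):=\frac1{kL}\sum_{i=1}^kG\big(x^i(z)\big).$$
For uniform $z$, Lemma 3 shows that $Y(z)$ has mean $\mu$ and variance $\operatorname{Var}(W)/(kL)\le\epsilon^2\mu^2/16$. Call $z$ *bad* if $|Y(z)/\mu-1|>\epsilon$. By Chebyshev's inequality, at most $1/16$ of the seeds are bad.

*The median.* The verifier draws $X^1,\dots,X^\ell$ as in Lemma 4, together with independent uniform $\sigma^1,\dots,\sigma^m\in[B]^\ell$. Its estimate is the median of the $m$ values $Y(z(\sigma^g))$. Except with probability $e^{-m}$, the strings satisfy the conclusion of Lemma 4. Given such strings, the $m$ seeds are independent and each is bad with probability at most $1/8$. The median misses the tolerance only if more than half of the seeds are bad, which has probability at most $2^m8^{-m/2}=2^{-m/2}$. The total failure probability is at most $e^{-m}+2^{-m/2}<\delta$.

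*Delegation.* The estimate requires the values of $G$ at the $K:=mk$ points
$$x^i\big(z(\sigma^g)\big)=\bigoplus_{u=1}^\ell\Big(X^u[\sigma^g_u,\nu]\oplus X^u[\sigma^g_u+\nu+i,\nu]\Big),\qquad g\in[m],\ i\in[k].$$
This is an instance of window evaluation with $w=2\ell$ and $H=M+B$. The verifier writes down only the strings and the offsets, and applies Lemma 2, which also gives the required soundness.

*Time.* Since $M=O(T)$, the parameter $w$ is logarithmic in $T$, and $H=O(S+w^2K)$. The prover time is therefore $\tilde O(KdS)=\tilde O(mNds)=\tilde O(T)$. Up to factors polylogarithmic in $T$, the verifier time is $Kd+S$, including the random choices and the median. Here $S\le2(\sqrt T+s)$ and $Kd\le17mNd/L$. The last quantity is $O(d\log\delta^{-1})$ if $L=N$. Otherwise $L\ge\sqrt T/s$, and it is $O(\sqrt T)$. □

**Remark 1.** If $\ln\delta^{-1}$ is polylogarithmic in $T$, Lemma 4 can be omitted. Draw $m$ independent seeds and write them one after another as a single string. Each sample point is then the exclusive-or of two windows of that string, so Lemma 2 applies with $w=2$ and $H=mM$. The verifier time grows by a factor of at most $O(m)$, which $\tilde O$ absorbs.

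### 3.4 Example: the permanent

Consider the Godsil–Gutman estimator for a zero–one matrix of order $h$ with nonzero permanent. It has $d=2h$, $s=O(h^4)$, and $R=3^{h/2}$ [7, Section 3.3]. Over a sufficiently large prime field, Theorem 5 applies with $T=O(3^{h/2}h^5\epsilon^{-2}\ln\delta^{-1})$. Since $\log T=\Omega(h)$, Remark 1 covers every $\delta\ge2^{-h^{c}}$ for fixed $c$. In that range, Lemmas 2 and 3 alone give the scheme.

## 4 Concluding remarks

Windows play three roles in the proof. They make the verifier's linear combination a convolution, they give pairwise independence, and they supply the seeds for the median. The only circuit we build is a sum of copies of the given one. As in [7], the protocol sends one message in each direction.

We have not optimized constants or logarithmic factors. The exclusive-or of $w$ windows multiplies the degree of the proof polynomial by $w$, which is $2$ in Remark 1 and $O(\log T)$ in general. It would be interesting to know whether a constant number of windows suffices for all $\delta$.
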